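# Faster-than-root-n dimension reduction with the expectation of conditional difference measure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The expectation of conditional difference (ECD) estimator of the central subspace has been studied as a $\sqrt n$-consistent method with a fixed number $H$ of slices. We ask whether finer slicing can improve the rate itself. We assume that the predictors have a density and finite variance, that the index $Z$ has a bounded density, and that the remaining predictors are independent of $(Z,Y)$. We study consistent local maximizers as $H\to\infty$, allowing as few as two observations per slice. The answer depends on an energy of the law of $Z$ given $Y$.

With one index, the error is $o_p(n^{-1/2})$ if and only if $E\int f_{Z|Y}^2=\infty$. Its order is never smaller than $1/(H\sqrt n)$. This order is attained, with a normal limit, when $Y$ has a density and is an almost everywhere differentiable function of $Z$, monotone or not. For such links, normal predictors and two observations per slice, the global maximizer has error of order $n^{-3/2}$, and error $O_p\{(\sigma_n+n^{-1})/\sqrt n\}$ under additive noise of size $\sigma_n\to0$. With two indices and a regular noiseless link, the gain over $\sqrt n$ is the factor $\log\min(H,\sqrt n)$. With three or more, a noiseless quadratic model shows no gain.

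**KEYWORDS** Central subspace; expectation of conditional difference measure; Riesz energy; slicing; superconsistency

## 1. Introduction

Regression on many predictors is much easier when a few linear combinations carry all the information about the response. Sufficient dimension reduction estimates their span, the central subspace (CS; Cook, 1998). The available methods include inverse regression (Cook & Weisberg, 1991; Li, 1991), forward regression (Ma & Zhu, 2013; Xia et al., 2002) and the maximization of a dependence measure (Sheng & Yin, 2013, 2016). Sheng and Yuan (2023) maximize the ECD measure of Yin and Yuan (2020). Their estimator slices the response, as inverse regression does, but it summarizes each slice by unsquared distances in place of moments.

For the classical moment methods, fine slicing does not improve the usual rate. Sliced inverse regression remains $\sqrt n$-consistent with two or more observations per slice (Hsing & Carroll, 1992; Zhu & Ng, 1995), while sliced average variance estimation can become inconsistent (Li & Zhu, 2007).

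Faster rates are known for slicing methods designed for monotone single-index models. Kereta and Klock (2021) obtain error $n^{-1}$, up to logarithms, in an idealized setting motivated by noiseless monotone links. Lanteri et al. (2022) obtain $(nH)^{-1/2}$, up to logarithms, provided the slices are wider than both the noise level $\sigma$ and the scale of non-monotonicity. This gives at best $(\sigma/n)^{1/2}$, or $n^{-1}$ without noise. Both papers give finite-sample bounds, and neither needs the independence condition used below.

In this article, we ask when the unmodified ECD estimator converges faster than $\sqrt n$. We derive a limit theory that places no smoothness condition on the regression. For one index it yields the rates $n^{-3/2}$ and $\sigma/\sqrt n$, without monotonicity or knowledge of $\sigma$.

Sheng and Yuan (2023, Appendix C) remark, without proof, that parts of their estimate would converge faster if a certain Hessian matrix were singular. The gains found here come from a Hessian that is infinite. This mechanism is known in $L_1$ regression with an unbounded error density (Knight, 1998), and for one index the within-slice term of ECD is the rank dispersion of Jaeckel (1972). In our setting the infinite curvature is created by the slicing, and its strength depends on the structural dimension.

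Section 2 defines the energy and states the results. Section 3 works out examples, and Section 4 is a short discussion. The proofs are in the appendices.

## 2. Methodology

### 2.1. Review of the ECD estimator

Let $X\in\mathbb R^p$ have a finite nonsingular covariance matrix, and let $Y$ be real. Suppose the CS has known dimension $d$, with $1\le d<p$, and put $q=p-d$. By affine equivariance we may take $X=(Z^\top,W^\top)^\top$ with mean zero and identity covariance, where $Z\in\mathbb R^d$ is the index.

**Assumption 2.1:** $X$ has a density, the density $f$ of $Z$ is bounded, and $W$ is independent of $(Z,Y)$.

The last requirement is the independence condition of Sheng and Yuan (2023). Assumption 2.1 is in force throughout.

Sort a random sample of size $n=mH$ by $Y$, breaking ties at random, and cut it into $H$ consecutive slices of size $m\ge2$. We let $H\to\infty$, with $m$ either fixed or tending to infinity. Put $\kappa_n=1-1/m$ and $\kappa=\lim\kappa_n$. Write $X_{kl}=X_k-X_l$, and similarly $Z_{kl}$ and $W_{kl}$. The criterion is

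$$\mathcal C_n^2(\beta^\top X|Y)=\sum_{k,l}c_{kl}|\beta^\top X_{kl}|,\qquad c_{kl}=\frac1{n^2}-\frac{1(k,l\text{ in the same slice})}{nm},\tag{1}$$

which is maximized over $p\times d$ matrices with $\beta^\top\hat\Sigma\beta=I_d$. Here $\hat\Sigma$ is the sample covariance matrix and $|\cdot|$ is the Euclidean or Frobenius norm.

We call $\eta_n$ an *ECD sequence* if it is a local maximizer with probability tending to one and its span converges in probability to the CS. That span is then the span of $(I_d,B_n^\top)^\top$ for a $q\times d$ matrix $B_n=o_p(1)$. The singular values of $B_n$ are the tangents of the principal angles to the CS, so $B_n$ is the estimation error.

### 2.2. An energy of the inverse regression

Let $w(t)$ be the multiple of $|t|^{-d-1}$ for which $|x|=\int(1-\cos t^\top x)w(t)\,dt$ on $\mathbb R^d$ (Székely et al., 2007, Lemma 1). Let $X^{(1)},X^{(2)},\dots$ be conditionally independent draws of $X$ given one value of $Y$, and put $\Delta=Z^{(1)}-Z^{(2)}$. Writing $\varphi$ for characteristic functions, set $\chi(t)=E|\varphi_{Z|Y}(t)|^2=\varphi_\Delta(t)$. The *energy in direction* $\theta\in\mathbb R^d$ is

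$$\mathcal E(\theta)=\int(\theta^\top t)^2\chi(t)w(t)\,dt\in[0,\infty].$$

For $d=1$, Plancherel's theorem gives $\mathcal E(1)=2E\int f_{Z|Y}^2$, where the integral is read as infinite when there is no conditional density. For $d\ge2$, the sum over an orthonormal basis is the Riesz energy $(d-1)E|\Delta|^{-1}$.

The set $L=\{\theta:\mathcal E(\theta)<\infty\}$ is a subspace. Let $\Pi$ be the orthogonal projection onto it. Put $u(x)=x/|x|$ and $u(0)=0$, and let primes denote independent copies. Define

$$\Gamma=\int\Pi tt^\top\Pi\,\chi w\,dt,\qquad \Gamma_0=\int tt^\top|\varphi_Z|^2w\,dt,$$

$$\Lambda=E\{(Z-Z')u(Z-Z')^\top\}-\kappa E\{\Delta u(\Delta)^\top\},\qquad A=2\kappa\Gamma+\Pi(\Lambda-2\Gamma_0)\Pi .$$

The matrix $\Gamma_0$ is finite because $f\in L^2$. Next put

$$\alpha(z)=2Eu(z-Z')-\Lambda z,\qquad \bar u=\frac1m\sum_{l=2}^m u(Z^{(1)}-Z^{(l)}),\qquad \Omega=\operatorname{Var}\{\alpha(Z^{(1)})-2\bar u\}.$$

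When $m\to\infty$, $\bar u$ means its almost sure limit. When $d=1$, ties among the $Z^{(l)}$ are ordered by independent uniform labels. Finally, $\xi$ denotes a $q\times d$ matrix with independent $N(0,\Omega)$ rows.

### 2.3. Theoretical properties

**Proposition 2.1:** *(a) If $A$ is positive definite on $L$, and in particular if $L=\{0\}$, an ECD sequence exists.*

*(b) If $d=1$, and either $m\to\infty$ or $X$ is normal, the global maximizer of (1) is an ECD sequence.*

**Proposition 2.2:** *Consider any ECD sequence.*

*(a) If $L=\{0\}$, then $\sqrt nB_n\xrightarrow{P}0$.*

*(b) If $\Pi\Omega\Pi\ne0$, then $\sqrt nB_n$ does not tend to zero in probability.*

*(c) If $L\neq\{0\}$ and $A$ is invertible on $L$, then $\sqrt nB_n\xrightarrow{\mathcal D}\xi A^+$, where $A^+$ is the Moore–Penrose inverse. In particular, $\sqrt nB_n\theta\xrightarrow{P}0$ for $\theta\perp L$.*

*(d) If $d=1$, then $\Omega>0$. Hence $\sqrt nB_n\xrightarrow{P}0$ if and only if $E\int f_{Z|Y}^2=\infty$.*

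For example, let $d=1$ and $Y=g(Z)$, where $g$ is any Borel function for which $Y$ is not discrete. For almost every value $y$ that is not an atom, the conditional law of $Z$ lives on the Lebesgue null set $g^{-1}(y)\cap\{f>0\}$. The energy is therefore infinite, and the error is $o_p(n^{-1/2})$.

### 2.4. Rates of convergence

The next result gives the best possible behaviour for one index and shows that noiseless models attain it.

**Proposition 2.3:** *Let $d=1$, $\omega=\Omega^{1/2}/(4\kappa\int f^2)$ and $N_q\sim N(0,I_q)$. Consider any ECD sequence.*

*(a) For every $x>0$, $\liminf P(H\sqrt n|B_n|>x)\ge P(\omega|N_q|>x)$.*

*(b) Suppose $Y=g(Z)$ has a density, with $g$ Borel and differentiable almost everywhere. Then $H\sqrt nB_n\xrightarrow{\mathcal D}\omega N_q$.*

The gain persists under small noise.

**Proposition 2.4:** *Let $d=1$ and $Y=g(Z)+\sigma_n\epsilon$ with $0\le\sigma_n\to0$. Let the law of $(X,\epsilon)$ be fixed, with $W$ independent of $(Z,\epsilon)$. Suppose the Borel function $g$ has a finite nonzero derivative at $Z$ with positive probability. If $m\to\infty$ or $X$ is normal, the global maximizer satisfies*

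$$B_n=O_p\{(\sigma_n+H^{-1})/\sqrt n\}.$$

*If $(X,\epsilon)$ is standard normal, $g$ is Lipschitz and $\sigma_n>0$, no estimator has error $o_p(\sigma_n/\sqrt n)$ uniformly over index directions, even when $g$ and $\sigma_n$ are known.*

Thus, in the normal model with such a Lipschitz link, the single choice $m=2$ is rate optimal for all $\sigma_n\to0$ with $\sigma_n\ge1/n$. The upper bound needs no moments of $\epsilon$.

With two indices, the gain is logarithmic and saturates at $H=\sqrt n$.

**Proposition 2.5:** *Let $d=2$ and $Y=g(Z)$, where $g$ is $C^1$, $\nabla g(Z)\ne0$ almost surely, and $f$ is continuous. Suppose that $\nabla g(Z)$ is not almost surely contained in one line through the origin, and that*

$$E\sup_{r>0}r^{-1}P(|\Delta|\le r\mid Z^{(1)})<\infty.\tag{2}$$

*Then $L=\{0\}$, and every ECD sequence satisfies*

$$\sqrt n\,\log\{\min(H,\sqrt n)\}\,B_n\xrightarrow{\mathcal D}\xi(2\kappa\Gamma_*)^{-1},\qquad \Gamma_*=2E\frac{f(Z)\,\nabla g(Z)\nabla g(Z)^\top}{f_Y(Y)\,|\nabla g(Z)|^3}.$$

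Here $f_Y$ is the density of $Y$, which exists by the coarea formula. Propositions 2.1 and 2.2 are proved in Appendix B, and the others in Appendix C.

## 3. Examples

In each example $X$ is standard normal.

**Example 3.1:** Let $d=1$ and $m=2$. Proposition 2.3(b) gives the global maximizer the rate $n^{-3/2}$ for $Y=Z^2$ and $Y=\sin Z$, just as for $Y=Z$. In the last case $\Delta=0$ and $\Lambda=2/\sqrt\pi$. Also $E\alpha(Z)^2=4/3-4/\pi$, and $2\bar u$ is an independent random sign. Hence

$$n^{3/2}B_n\xrightarrow{\mathcal D}N\{0,(28\pi/3-16)I_{p-1}\}.$$

**Example 3.2:** Write $Z=(Z_a^\top,Z_b)^\top$ with $Z_a\in\mathbb R^{d-1}$, and let $Y=|Z_a|^2+Z_b$. For $d=2$ this is Model 1 of Sheng and Yuan (2023) without its noise term. The conditional density $p_Y$ of $Z_a$ satisfies

$$E\int|\nabla p_Y|=E\{|Z_a|\,|2Z_b-1|\}<\infty.$$

For $d=2$, the bound $2\sup p_Y\le\int|p_Y'|$ gives (2), so Proposition 2.5 applies. For $d\ge3$, integration by parts gives $(d-2)\int p_Y(x)|x-x_0|^{-1}dx\le\int|\nabla p_Y|$ for every $x_0$. Hence $E|\Delta|^{-1}<\infty$ and $L=\mathbb R^d$.

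In every dimension $\Omega\ne0$, because $\operatorname{tr}\Lambda>0$ and $\alpha(Z^{(1)})-2\bar u+\Lambda Z^{(1)}$ is bounded. For fixed $m$, the errors of ECD sequences are therefore as follows.

| Structural dimension | Error |
|---|---|
| $d=1$ | of order $n^{-3/2}$ |
| $d=2$ | of order $(\sqrt n\log n)^{-1}$ |
| $d\ge3$ | not $o_p(n^{-1/2})$ |

**Example 3.3:** Let $d=2$ and $Y=\operatorname{sign}(Z_b)e^{Z_a}$. Given $Y$, the coordinate $Z_a$ is known and $|Z_b|$ is half-normal. Thus $\chi(t)$ depends only on $t_2$. Integrating over $t_1$ gives $\mathcal E(e_1)=\infty$ and $\mathcal E(e_2)=2/\sqrt\pi$, so $L$ is the second axis.

Since $E|\Delta|\le(2-4/\pi)^{1/2}<\sqrt\pi/2$, both $A_{22}=\kappa(4/\sqrt\pi-E|\Delta|)$ and $\Lambda_{22}=\sqrt\pi/2-\kappa E|\Delta|$ are positive. The latter implies $\Omega_{22}>0$. By Proposition 2.2(c), the first column of $\sqrt nB_n$ vanishes in the limit, while the second has a nondegenerate normal limit.

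## 4. Discussion

For ECD, the number of slices can determine the rate of convergence as well as the asymptotic variance. Unsquared distances respond strongly to pairs in one slice whose indices nearly coincide. A noiseless single-index link produces many such pairs, even when it is not monotone. Level curves in the plane produce just enough for a logarithmic gain.

The results have three limitations. Outside the cases in Propositions 2.1(b) and 2.4, they concern consistent local maximizers. They use the independence condition and give no computational guarantee. Finally, $n^{-3/2}$ is the best rate for ECD with one index, and we do not claim that it is best among all estimators.

## References

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association*, 116, 2009–2022.

Cook, R. D. (1998). *Regression graphics*. Wiley.

Cook, R. D., & Weisberg, S. (1991). Sliced inverse regression for dimension reduction: Comment. *Journal of the American Statistical Association*, 86, 328–332.

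Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Hsing, T., & Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *The Annals of Statistics*, 20, 1040–1061.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics*, 43, 1449–1458.

Kereta, Ž., & Klock, T. (2021). Estimating covariance and precision matrices along subspaces. *Electronic Journal of Statistics*, 15, 554–588.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26, 755–770.

Lanteri, A., Maggioni, M., & Vigogna, S. (2022). Conditional regression for single-index models. *Bernoulli*, 28, 3051–3078.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 316–327.

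Li, Y., & Zhu, L.-X. (2007). Asymptotics for sliced average variance estimation. *The Annals of Statistics*, 35, 41–69.

Ma, Y., & Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *The Annals of Statistics*, 41, 250–268.

Pollard, D. (1990). *Empirical processes: Theory and applications*. Institute of Mathematical Statistics.

Sheng, W., & Yin, X. (2013). Direction estimation in single-index models via distance covariance. *Journal of Multivariate Analysis*, 122, 148–161.

Sheng, W., & Yin, X. (2016). Sufficient dimension reduction via distance covariance. *Journal of Computational and Graphical Statistics*, 25, 91–104.

Sheng, W., & Yuan, Q. (2023). Dimension reduction with expectation of conditional difference measure. *Statistical Theory and Related Fields*, 7, 188–201.

Székely, G. J., Rizzo, M. L., & Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics*, 35, 2769–2794.

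van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Xia, Y., Tong, H., Li, W. K., & Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64, 363–410.

Yin, X., & Yuan, Q. (2020). A new class of measures for testing independence. *Statistica Sinica*, 30, 2131–2154.

Zhu, L.-X., & Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statistica Sinica*, 5, 727–736.

## Appendix A. Preliminary lemmas

We first describe the slices. Let $V$ be the randomized probability transform of $Y$. It is uniform on $(0,1)$, $Y=F_Y^{-1}(V)$, and $X$ has the same conditional law given $V$ as given $Y$. The slices are consecutive blocks of the ordered $V_k$. With $V_{(0)}=0$ and $V_{(n+1)}=1$, put

$$I_j=(V_{(jm-m)},V_{(jm+1)}),\qquad \ell_j=|I_j|.$$

Let $E_j$ denote expectation for a fresh observation conditioned on $V\in I_j$, with $I_j$ held fixed. Let $\mu_j$ be the corresponding law of $Z$.

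By the Markov property of order statistics, *given the odd slices, the even slices are independent i.i.d. samples from their laws $E_j$*, once each is put in random order. The same holds with odd and even exchanged. If $j(k)$ is the slice of observation $k$, it follows that for $h\ge0$,

$$E\,h(I_{j(1)},X_1,V_1)=H^{-1}\sum_jE\,E_jh(I_j,X,V).\tag{A1}$$

Since $\ell_j\sim\mathrm{Beta}(m+1,n-m)$,

$$E\ell_j\le 2/H,\qquad E(H\ell_j)^{-1}=1,\qquad E(H\ell_j)^{-2}\le2.\tag{A2}$$

The density of $\mu_j$ is at most $f/\ell_j$. Let $\nu_n$ be the average over $j$ of the law of $Z-Z'$ under $\mu_j\otimes\mu_j$. Its characteristic function is

$$\chi_n(t)=H^{-1}\sum_j|E_je^{it^\top Z}|^2\ge0.$$

The first lemma says that observations in one slice behave like conditionally independent copies. Chatterjee (2021) uses the same principle for neighbouring ranks.

**Lemma A.1:** *Let $k\le\min(3,m)$, and let $h$ be a function on $(\mathbb R^p)^k$ of at most linear growth. Let $\bar h_n$ be its average over ordered $k$-tuples of distinct observations from a common slice.*

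*(a) $\bar h_n=H^{-1}\sum_jE_j^{\otimes k}h+O_p(n^{-1/2})$. This also holds for bounded functions of a whole observation, and when the law of $Y$ given $X$ varies with $n$.*

*For a fixed law, the following also hold.*

*(b) $E\chi_n(t)\le\chi(t)$ and $E|\chi_n(t)-\chi(t)|\to0$. For integrable $h_1(X)$, $H^{-1}\sum_jE_jh_1\to Eh_1$ in $L^1$.*

*(c) If $h$ is almost surely continuous at $(X^{(1)},\dots,X^{(k)})$, then $\bar h_n\xrightarrow{P}Eh(X^{(1)},\dots,X^{(k)})$.*

**Proof:** Slice $j$ contributes a U-statistic with conditional variance at most $(k/m)E_j^{\otimes k}h^2$. Treating even and odd slices separately and using (A1) gives (a).

Jensen's inequality and (A1) give $E\chi_n\le\chi$. Next,

$$E|E_{j(1)}h_1-E\{h_1(X_1)|V_1\}|\to0.$$

This is clear when $v\mapsto E(h_1|V=v)$ is continuous on $[0,1]$. It extends to all integrable functions because, by (A1), averaging over $I_{j(1)}$ is an $L^1$ contraction. Hence, for bounded $h_i$ or for a single integrable factor,

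$$H^{-1}\sum_j\prod_iE_jh_i=n^{-1}\sum_l\prod_iE_{j(l)}h_i\to E\prod_iE(h_i|Y)\quad\text{in }L^1.$$

This proves (b). Together with (a), it shows that the empirical law of the $k$-tuples converges weakly in probability. Its marginals all equal the empirical law of $X$, which supplies the uniform integrability needed for (c). ∎

Put $U=W-W'$, so that $EUU^\top=2I_q$ and $0\le\varphi_U\le1$. For symmetric $M$ with $|M-I|\le1/2$, let $u_M(x)=Mu(Mx)$ be the gradient of $|Mx|$. Put $w_M(t)=w(M^{-1}t)/\det M$, and note that $w_M/w\to1$ uniformly as $M\to I$. The function

$$R_n(B,M)=\int E\{|M(z+B^\top U)|-|Mz|\}\,\nu_n(dz)=\int\{1-\varphi_U(Bt)\}\chi_nw_M\,dt\tag{A3}$$

is convex in $B$. Its gradient is

$$\Psi_n(B,M)=\int E\{Uu_M(z+B^\top U)^\top\}\,\nu_n(dz)=\int E\{U\sin(U^\top Bt)\}t^\top\chi_nw_M\,dt.\tag{A4}$$

The Fourier integral may be differentiated because each $\mu_j$ has a square integrable density. Convexity gives

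$$R_n(B,M)\le\langle\Psi_n(B,M),B\rangle\le|\Psi_n(B,M)|\,|B|.\tag{A5}$$

Define $M(B)=\{(I_d,B^\top)\hat\Sigma(I_d,B^\top)^\top\}^{-1/2}$, $M_n=M(B_n)$ and $e_n=n^{-1/2}+|B_n|$. Also put

$$\Lambda_n=\sum_{k,l}c_{kl}Z_{kl}u(Z_{kl})^\top,\quad \psi_k=2n\sum_lc_{kl}u(Z_{kl})-\Lambda_nZ_k,\quad \xi_n=n^{-1/2}\sum_kW_k\psi_k^\top .$$

Since $\sum_l|c_{kl}|\le2/n$, we have $\Lambda_n=O_p(1)$. Conditioning on all the $(Z_k,V_k)$ gives $\xi_n=O_p(1)$.

**Lemma A.2:** *Every ECD sequence satisfies*

$$\kappa_n\Psi_n(B_n,M_n)+B_n(\Lambda_n-2\Gamma_0)=n^{-1/2}\xi_n+o_p(e_n).\tag{A6}$$

*In particular, $\Psi_n(B_n,M_n)=O_p(e_n)$. The law of $Y$ given $Z$ may vary with $n$.*

**Proof:** *Step 1: the first-order condition.* With $x_{kl}=Z_{kl}+B^\top W_{kl}$, the matrix $B_n$ locally maximizes $\sum c_{kl}|M(B)x_{kl}|$.

Call a pair $k\ne l$ tied if $x_{kl}=0$ at $B_n$. The differences $X_{kl}$ of tied pairs lie in a proper subspace. Since $X$ has a density, almost surely the differences along every forest with $p$ edges are linearly independent. So the graph of tied pairs has at most $2p$ non-isolated vertices.

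The tied terms therefore have a total local Lipschitz constant $O_p(n^{-1}\max_k|W_k|)=o_p(n^{-1/2})$. The gradient of the remaining terms must be of this order:

$$\sum c_{kl}W_{kl}u_{M_n}(x_{kl})^\top-(\hat\Sigma_{WZ}+\hat\Sigma_{WW}B_n)\sum c_{kl}M_n^2x_{kl}u_{M_n}(x_{kl})^\top=o_p(n^{-1/2}).$$

The last sum is $\Lambda_n+o_p(1)$, because $M_n\xrightarrow{P}I$ and $x\mapsto xu(x)^\top$ is Lipschitz. Also $\hat\Sigma_{WZ}=n^{-1}\sum W_kZ_k^\top+O_p(n^{-1})=O_p(n^{-1/2})$.

Put $D_{B,M}(z,v)=u_M(z+B^\top v)-u(z)$. Let $G_n(B,M)$ be the average of $W_{kl}D_{B,M}(X_{kl})^\top$ over distinct pairs in a common slice, and let $G_n^0(B,M)$ be its average over all distinct pairs. At $(B_n,M_n)$ we obtain

$$\kappa_nG_n-(1-n^{-1})G_n^0+B_n\Lambda_n=n^{-1/2}\xi_n+o_p(e_n).\tag{A7}$$

*Step 2: uniform approximation.* Put $\rho_n(B,M)=\int E|D_{B,M}(z,U)|^2\nu_n(dz)$. We claim that, for any constants $\delta_n\to0$,

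$$\sup_{B,M}|G_n-\Psi_n|=O_p(n^{-1/2}),\qquad \sup_{\rho_n(B,M)\le\delta_n}|G_n-\Psi_n|=o_p(n^{-1/2}).\tag{A8}$$

We use the following consequence of symmetrization and the entropy bound (Pollard, 1990, Sections 2–4; van der Vaart & Wellner, 1996, Theorem 2.6.7). For independent $x_1,\dots,x_N$ and a VC-subgraph class with envelope $F$,

$$E\sup_h\Big|N^{-1/2}\sum_i\{h(x_i)-Eh(x_i)\}\Big|\le C\,E\big(\|F\|_N\sup_h\|h\|_N\big)^{1/2}.\tag{A9}$$

Here $\|\cdot\|_N$ is the empirical $L^2$ norm, and $C$ depends only on the VC index. The entries of $vD_{B,M}^\top$, and the function $|D_{B,M}|^2$, are jointly semialgebraic in their arguments and parameters. They therefore form VC-subgraph classes, with envelopes $C|v|$ and $C$.

Condition on the odd slices. As in Hoeffding (1963), write each even slice's U-statistic as an average, over orderings, of means over disjoint pairs. Jensen's inequality reduces the even part of $G_n-\Psi_n$ to a centred mean of $N\asymp n$ independent terms $U_iD_i^\top$. Then (A9) gives the first bound for this part.

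For the second bound, enlarge the index set by requiring only the even part of $\rho_n$ to be at most $\delta_n$. The enlarged set is fixed by the conditioning. Applying (A9) to $|D|^2$ gives, for every $K$,

$$E\sup N^{-1}\sum_i|U_i|^2|D_i|^2\le CK^2(\delta_n+N^{-1/2})+CE\{|U|^21(|U|>K)\}.$$

The left side thus tends to zero, and (A9) gives the second bound. The odd part is treated in the same way, which proves (A8).

The same proof applies to $G_n^0$. There $\Psi_n$ and $\rho_n$ are replaced by $\Psi^0$ and $\rho^0$, defined with the law of $Z-Z'$ in place of $\nu_n$.

*Step 3: localization.* As $(B,M)\to(0,I)$, dominated convergence gives $\rho^0\to0$ and, through (A4), $\Psi^0=2B\Gamma_0+o(|B|)$. Hence (A7) and the first bound in (A8) give $\Psi_n(B_n,M_n)=O_p(e_n)=o_p(1)$.

For nonzero $x$ and $x+h$,

$$h^\top\{u(x+h)-u(x)\}=\tfrac12(|x+h|+|x|)\,|u(x+h)-u(x)|^2\ge\tfrac12|h|\,|u(x+h)-u(x)|^2.$$

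Take $x=Mz$ and $h=MB^\top U$, and integrate. Since $EU=0$, the left side becomes $\langle\Psi_n,B\rangle$. Splitting according to whether $|B^\top U|\le\varepsilon|B|$ gives

$$\rho_n(B,M)\le C\Big\{|M-I|^2+\sup_{|B'|=1}P(|B'^\top U|\le\varepsilon)+|\Psi_n(B,M)|/\varepsilon\Big\}.$$

The supremum tends to zero with $\varepsilon$, by compactness and because $U$ has a density. Thus $\rho_n(B_n,M_n)\xrightarrow{P}0$. The second bound in (A8) now turns (A7) into (A6). ∎

**Lemma A.3:** *For a fixed law, $\Lambda_n\xrightarrow{P}\Lambda$. If $d=1$ or $P(\Delta=0)=0$, then $\xi_n\xrightarrow{\mathcal D}\xi$.*

**Proof:** The first claim follows from Lemma A.1(c) and the law of large numbers for U-statistics.

Put $\bar u_k=m^{-1}\sum_{l:j(l)=j(k)}u(Z_{kl})$. Then $n^{-1}\sum_k|\psi_k-\alpha(Z_k)+2\bar u_k|^2\xrightarrow{P}0$. The averages of $\alpha(Z_k)\bar u_k^\top$ and $\bar u_k\bar u_k^\top$ are combinations of within-slice averages over pairs and triples. If $P(\Delta=0)=0$, Lemma A.1(c) applies to them and gives $n^{-1}\sum\psi_k\psi_k^\top\xrightarrow{P}\Omega$.

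For $d=1$ the same limit holds even with atoms. The $\bar u_k$ are centred ranks, so $n^{-1}\sum\bar u_k^2=(1-m^{-2})/3\to E\bar u^2$. The cross term, once symmetrized, has the continuous kernel $\{\alpha(z)-\alpha(z')\}u(z-z')/2$.

Given all the $(Z_k,V_k)$, the $W_k$ are i.i.d., and $\max_k|\psi_k|=o_p(\sqrt n)$. The Lindeberg theorem completes the proof. ∎

## Appendix B. Proofs of Propositions 2.1 and 2.2

**Proof of Proposition 2.1:** (a) The criterion has an $O_p(1)$ Lipschitz constant. By Lemma A.1(c), it therefore converges uniformly on bounded sets, in probability, to

$$\mathcal K(\beta)=E|\beta^\top(X-X')|-\kappa E|\beta^\top(X^{(1)}-X^{(2)})|.$$

Put $\beta_B=(I_d,B^\top)^\top(I_d+B^\top B)^{-1/2}$. Expanding the normalizing matrix and using the Fourier form of the norm gives

$$\mathcal K(\beta_B)-\mathcal K(\beta_0)=\operatorname{tr}\{B(\Gamma_0-\Lambda/2)B^\top\}-\kappa\int\{1-\varphi_U(Bt)\}\chi w\,dt+o(|B|^2).$$

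Divide by $|B|^2$, and let $B\to0$ with $B/|B|\to B_*$. By Fatou's lemma, the upper limit is $-\infty$ if some row of $B_*$ lies outside $L$. Otherwise it is at most $-\operatorname{tr}(B_*AB_*^\top)/2<0$. So $0$ is the unique maximizer on a small closed ball. The sample maximizer on that ball is consistent, and hence is interior with probability tending to one.

(b) We adapt the scaling argument of Sheng and Yin (2013). Let $\bar\varphi_n$ be the characteristic function of $H^{-1}\sum_j\mu_j$. Then $\chi_n\ge|\bar\varphi_n|^2$. Put $\gamma_n=\int(\chi_n-|\bar\varphi_n|^2)w\,dt$.

By Lemma A.1(a), $H^{-1}\sum_j\mu_j$ converges in probability to the law of $Z$, weakly and in first absolute moment. The same lemma and the Lipschitz bounds give, uniformly over unit vectors $\beta=(a,b^\top)^\top$,

$$\mathcal C_n^2(\beta^\top X|Y)=(1-\kappa)E|\beta^\top(X-X')|+\kappa\int(\chi_n-|\bar\varphi_n|^2)(at)\,\varphi_U(bt)w(t)\,dt+o_p(1).$$

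Under either hypothesis, the first term does not depend on $\beta$. The integral is at most $|a|\gamma_n$, with equality at $a=1$. The global maximizer has norm $1+o_p(1)$, so after normalization it satisfies $(1-|a_n|)\gamma_n=o_p(1)$.

The global maximizer is therefore consistent whenever $\gamma_n$ is bounded away from zero in probability. Up to this point the law of $Y$ given $Z$ may vary with $n$. For a fixed law, Lemma A.1(b) gives

$$\gamma_n\ge\int_{1/T<|t|<T}(\chi-|\varphi_Z|^2)w\,dt+o_p(1).$$

The integral is positive for large $T$, since $Y$ and $Z$ are dependent. ∎

**Proof of Proposition 2.2:** Evaluate $\Psi_n$ and $R_n$ at $(B_n,M_n)$. By (A5) and Lemma A.2, $R_n=O_p(e_n^2)$.

For fixed $T$, put $\Gamma_T=\int_{|t|\le T}tt^\top\chi w\,dt$. Since $1-\varphi_U(s)\sim|s|^2$ as $s\to0$, (A3) and Lemma A.1(b) give

$$\operatorname{tr}(B_n\Gamma_TB_n^\top)\le R_n+o_p(e_n^2).$$

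On the compact set $\{|B|\le1,\ |B(I-\Pi)|\ge\varepsilon\}$, the continuous functions $\operatorname{tr}(B\Gamma_TB^\top)$ increase to infinity with $T$, and hence do so uniformly. Applying this to $B_n/e_n$ yields

$$B_n(I-\Pi)=o_p(e_n).\tag{B1}$$

If $\Pi=0$, this proves (a).

Now multiply (A4) on the right by $\Pi$, and split the Fourier integral at $|t|=T$. By Lemma A.1(b) and (B1), the inner part is $2B_n\Pi\Gamma_T\Pi+o_p(e_n)$. For the outer part, note that

$$|E\{U\sin(U^\top s)\}|^2\le2E\sin^2(U^\top s)\le4\{1-\varphi_U(s)\}.$$

By the Cauchy–Schwarz inequality, the outer part has norm at most

$$CR_n^{1/2}\Big(\int_{|t|>T}|\Pi t|^2\chi_nw\,dt\Big)^{1/2}.$$

This integral has expectation at most $\int_{|t|>T}|\Pi t|^2\chi w\,dt$, which tends to zero as $T\to\infty$. Hence $\Psi_n\Pi=2B_n\Gamma+o_p(e_n)$. Combining this with (A6) and (B1) gives

$$B_nA=n^{-1/2}\xi_n\Pi+o_p(e_n).\tag{B2}$$

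For $\theta\in L$ and real $s$,

$$E(|\Delta+s\theta|+|\Delta-s\theta|-2|\Delta|)=2\int\{1-\cos(s\theta^\top t)\}\chi w\,dt\le s^2\mathcal E(\theta).\tag{B3}$$

The left side is at least $2|s\theta|P(\Delta=0)$. So $L\ne\{0\}$ forces $P(\Delta=0)=0$, and Lemma A.3 applies.

If $\sqrt nB_n\xrightarrow{P}0$, then (B2) gives $\xi\Pi=0$, which proves (b). If $A$ is invertible on $L$, then (B1) and (B2) give $B_n=n^{-1/2}\xi_nA^++o_p(e_n)$. Thus $e_n=O_p(n^{-1/2})$, and (c) follows.

For (d), first let $m$ be fixed. Given $Y$, $Z^{(1)}$ and its label, $\bar u$ is an affine function of an almost surely nondegenerate binomial variable. Hence $\Omega>0$.

If $m\to\infty$, then $E(2\bar u)^2=4/3$. With $\Lambda_0=E|Z-Z'|$, we have $0<\Lambda\le\Lambda_0$ and

$$E\alpha(Z)^2=4/3-2\Lambda\Lambda_0+\Lambda^2<4/3.$$

Both $\alpha(Z^{(1)})$ and $\bar u$ have mean zero, so again $\Omega>0$. ∎

## Appendix C. Proofs of Propositions 2.3–2.5

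Both exact limits use the following lemma.

**Lemma C.1:** *Let $L=\{0\}$, let $h_n\to\infty$, and let $G$ be positive definite. Suppose that for every $K$,*

$$\sup_{|B|\le K/(h_n\sqrt n)}|\Psi_n(B,M_n)-2h_nBG|=o_p(n^{-1/2}).\tag{C1}$$

*Then $h_n\sqrt nB_n=\xi_n(2\kappa G)^{-1}+o_p(1)$.*

**Proof:** Proposition 2.2(a) and (A6) give $\kappa\sqrt n\,\Psi_n(B_n,M_n)=\xi_n+o_p(1)$. By convexity, $\langle\Psi_n(B,M_n),B\rangle/|B|$ is nondecreasing along rays. So on the event $h_n\sqrt n|B_n|>K$, (C1) gives

$$\sqrt n|\Psi_n(B_n,M_n)|\ge2K\lambda_{\min}(G)+o_p(1).$$

Hence $h_n\sqrt nB_n=O_p(1)$, and (C1) applies at $B_n$. ∎

**Proof of Proposition 2.3:** The density $p_n$ of $\nu_n$ is an average of autocorrelations. It is therefore even and maximal at zero. By (A4),

$$\Psi_n(b,M)=2M\,E\Big\{U\int_0^{b^\top U}p_n(s)\,ds\Big\},\qquad|\Psi_n(b,M)|\le4Mp_n(0)|b|.\tag{C2}$$

Since $\mu_j$ has density at most $f/\ell_j$,

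$$p_n(0)/H\le T_n:=H^{-1}\sum_j(H\ell_j)^{-1}E_jf(Z).$$

In case (b), $V=v(Z)$ with $v=F_Y\circ g$. The density of $\mu_j$ is then $f\,1(v\in I_j)/\ell_j$, and equality holds.

We claim that $T_n\xrightarrow{P}\int f^2$. Replace $E\{f(Z)|V=\cdot\}$ by a continuous function $\tilde f$ on $[0,1]$. By (A1), (A2) and the Cauchy–Schwarz inequality, this changes $T_n$ in $L^1$ by at most $\sqrt2$ times the $L^2$ error of the replacement.

For the continuous function, $E_j\tilde f(V)=\tilde f(j/H)+o_p(1)$ uniformly in $j$. The exponential representation of spacings gives $(H\ell_j)^{-1}=\{1+o_p(1)\}m/S_j$, with a common first factor. Here the $S_j$ are 1-dependent $\mathrm{Gamma}(m+1)$ variables, so $m/S_j$ has mean one and variance at most one. The claim follows from Chebyshev's inequality.

Now (A6) and (C2) give

$$|\xi_n|\le\Big\{4\kappa\int f^2+o_p(1)\Big\}H\sqrt n|B_n|+o_p(1),$$

which proves (a).

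For (b), we have $L=\{0\}$, as noted after Proposition 2.2. Let $s_n=o(1/H)$ and $\varepsilon>0$, and put

$$a_n(z)=|f(z+s_n)-f(z)|+\|f\|_\infty1\{|v(z+s_n)-v(z)|>\varepsilon/H\}.$$

Since $Y$ has a density, $F_Y$ is almost surely differentiable at $Y$. So $v$ is almost surely differentiable at $Z$. Together with the $L^2$ continuity of translation, this gives $Ea_n(Z)^2\to0$.

Suppose $v(z)\in I_j$ and $v(z+s_n)\notin I_j$. Then either the indicator in $a_n(z)$ is one, or $v(z)$ is within $\varepsilon/H$ of an endpoint of $I_j$. Therefore

$$\frac{p_n(0)-p_n(s_n)}H\le\frac1H\sum_j\Big\{\frac{E_ja_n(Z)}{H\ell_j}+\frac{2\varepsilon\|f\|_\infty}{(H\ell_j)^2}\Big\}.$$

By (A1) and (A2), the right side has mean at most $\{2Ea_n(Z)^2\}^{1/2}+4\varepsilon\|f\|_\infty$. Hence $E\{p_n(0)-p_n(s_n)\}=o(H)$. Also $Ep_n(0)\le H\|f\|_\infty$.

For $|b|\le r_n:=K/(H\sqrt n)$, (C2) gives

$$|\Psi_n(b,1)-4p_n(0)b|\le2E_U\Big[|U|\int_0^{r_n|U|}\{p_n(0)-p_n(s)\}\,ds\Big].$$

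By dominated convergence, the right side has mean $o(Hr_n)=o(n^{-1/2})$. Thus (C1) holds with $h_n=H$ and $G=2\int f^2$. Lemmas C.1 and A.3 finish the proof. ∎

**Proof of Proposition 2.4:** The points where $g$ has a nonzero derivative are covered by countably many measurable sets, on each of which $|g(z)-g(z')|\ge c|z-z'|$ for some $c>0$. Choose one such set $S$, and a constant $K$, so that the event

$$\mathcal A=\{Z\in S,\ |g(Z)|\le K,\ |\epsilon|\le K\}$$

has probability $\pi_0>0$. When $\sigma_n\le1$, we have $|Y|\le2K$ on $\mathcal A$.

Intervals $I_j$ of the same parity are disjoint. So the diameters of the sets $F_Y^{-1}(I_j)\cap[-2K,2K]$ sum to at most $8K$. With $K'=16K/\pi_0^2$, at most $\pi_0^2H/2$ of these diameters exceed $K'/H$. For any other $j$, two draws under $E_j$ that both lie in $\mathcal A$ satisfy

$$|Z-Z'|\le\delta_n:=(K'/H+2K\sigma_n)/c.$$

Jensen's inequality and Lemma A.1(a) now give

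$$\nu_n[-\delta_n,\delta_n]\ge H^{-1}\sum_j(E_j1_{\mathcal A})^2-\pi_0^2/2\ge\pi_0^2/2+o_p(1).$$

The Fejér kernel $\int_{-T}^T(1-|t|/T)\cos(tz)\,dt$ is nonnegative, and it exceeds $T/2$ for $|z|\le1/T$. Hence, for some $c_1>0$ and with probability tending to one,

$$\int_{-T}^T\chi_n\,dt\ge c_1T\quad\text{for all }0<T\le1/\delta_n.\tag{C3}$$

Here $w(t)=1/(\pi t^2)$. For fixed $T$, (C3) gives

$$\gamma_n\ge(\pi T^2)^{-1}\Big(c_1T-\int|\varphi_Z|^2\Big)+o_p(1),$$

and the constant on the right is positive for large $T$. By the proof of Proposition 2.1(b), the global maximizer is consistent.

Taking $T=1/\delta_n$ in (C3) gives positive constants $c_2,c_3$ such that $R_n(b,1)\ge c_2|b|^2/\delta_n$ for $|b|\le c_3\delta_n$. By convexity and (A5),

$$|\Psi_n(b,1)|\ge c_2\min(|b|/\delta_n,c_3)\quad\text{for all }b.$$

Lemma A.2 then yields $|B_n|=\delta_nO_p(n^{-1/2}+|B_n|)$. Since $\delta_n\to0$, the upper bound follows.

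For the lower bound, take two unit index vectors at distance $\sigma_n/\sqrt n$. The Kullback–Leibler divergence between the two sample laws is at most $\mathrm{Lip}(g)^2/2$. Hence no test separates them consistently. An estimator with uniform error $o_p(\sigma_n/\sqrt n)$ would provide such a test. ∎

**Proof of Proposition 2.5:** Let $\tau(z)$ be a unit vector orthogonal to $\nabla g(z)$. Put

$$\lambda(z)=\frac{f(z)}{f_Y(g(z))|\nabla g(z)|},\qquad J(z)=\frac{I-u(z)u(z)^\top}{|z|}.$$

We use the test functions $\phi_0(x)=e^{-|x|^2}$ and $\phi_1(x)=\{I-u(x)u(x)^\top\}1(|x|\le1)$. For either one, put

$$\zeta_\phi(z)=\lambda(z)\int\phi(s\tau(z))\,ds.$$

Then $E\zeta_{\phi_1}(Z)=\Gamma_*$.

*Step 1: the population law.* By the coarea formula, $Z$ given $Y$ has density $\lambda$ with respect to arc length on the regular part of its level curve. Hence $r^{-1}E\{\phi(\Delta/r)|Z^{(1)}\}\to\zeta_\phi(Z^{(1)})$ almost surely as $r\to0$. Condition (2) supplies an integrable bound, so

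$$r^{-1}E\phi(\Delta/r)\to E\zeta_\phi(Z).\tag{C4}$$

Thus $\Gamma_*$ is finite. It is positive definite by the assumption on $\nabla g$. Condition (2) also gives $P(\Delta=0)=0$.

If $\theta\in L$, then (B3) and Fatou's lemma show that

$$E\{\theta^\top J(\Delta)\theta\}=\int_0^\infty r^{-2}\,\theta^\top E\phi_1(\Delta/r)\,\theta\,dr$$

is finite. By (C4), this forces $\theta=0$. So $L=\{0\}$.

*Step 2: the sliced law.* Put $Q_n(r)=\int\phi_1(z/r)\nu_n(dz)$. We show that

$$E|Q_n(r)/r-\Gamma_*|\to0\quad\text{whenever }r=r_n\to0\text{ and }Hr\to\infty.\tag{C5}$$

Let $\zeta_{n,\phi}=r^{-1}\int\phi\{(z-Z_1)/r\}\mu_{j(1)}(dz)$. The interval $\tilde I=\{y:F_Y(y)\in I_{j(1)}\}$ contains $Y_1$. Almost surely $F_Y'(Y_1)=f_Y(Y_1)>0$. So, by (A2),

$$\ell_{j(1)}/|\tilde I|\xrightarrow{P}f_Y(Y_1),\qquad|\tilde I|=O_p(1/H)=o_p(r).$$

Near $Z_1$, the map $z\mapsto(\tau(Z_1)^\top(z-Z_1),g(z))$ is a $C^1$ chart, with absolute Jacobian $|\nabla g(Z_1)|$ at $Z_1$. For $y\in\tilde I$, the point $z$ with coordinates $(rs,y)$ satisfies $(z-Z_1)/r\to s\tau(Z_1)$. In these coordinates the integrand is dominated by a multiple of $e^{-s^2}$. The region outside the chart contributes at most $Cr^{-1}e^{-c/r^2}$, where $c=c(Z_1)>0$. Thus $\zeta_{n,\phi}\xrightarrow{P}\zeta_\phi(Z_1)$.

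The Fourier transform of $\phi_0$ is positive, and $E\chi_n\le\chi$. So (A1) gives, for every $r>0$,

$$E\zeta_{n,\phi_0}=r^{-1}E\int\phi_0(z/r)\nu_n(dz)\le r^{-1}E\phi_0(\Delta/r).\tag{C6}$$

By (C4) and Scheffé's lemma, $\zeta_{n,\phi_0}$ converges in $L^1$. Since $|\phi_1|\le C\phi_0$, so does $\zeta_{n,\phi_1}$. Now (A1) gives

$$E\Big|Q_n(r)/r-H^{-1}\sum_jE_j\zeta_{\phi_1}(Z)\Big|\le E|\zeta_{n,\phi_1}-\zeta_{\phi_1}(Z_1)|\to0,$$

and Lemma A.1(b) proves (C5).

From (C6), (2), the density bound on $\mu_j$ and (A2), we also have

$$E\nu_n(|z|\le r)\le C\min(1,r,Hr^2).\tag{C7}$$

*Step 3: linearization.* Put $h_n=\log\min(H,\sqrt n)$ and $\delta=(nh_n)^{-1/2}$. Then $\log\min(H,1/\delta)\sim h_n$. By Fubini's theorem,

$$\int_{|z|>\delta}J\,d\nu_n=\int_\delta^\infty Q_n(r)r^{-2}\,dr-Q_n(\delta)/\delta.$$

For fixed $K$, (C7) shows that the last term and the ranges $r<K/H$ and $r>1/K$ contribute $O_p(1)$. On the remaining range, (C5) makes $E|Q_n(r)/r-\Gamma_*|$ uniformly small when $K$, and then $n$, is large. Hence

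$$\int_{|z|>\delta}J\,d\nu_n=h_n\{\Gamma_*+o_p(1)\}.\tag{C8}$$

Finally, split the first integral in (A4) at $|z|=\delta$. By (C7), the inner part is $O_p(\delta)=o_p(n^{-1/2})$, uniformly in $B$. For the outer part, use

$$|u_M(z+x)-u_M(z)-J(z)x|\le C\frac{|x|}{|z|}\Big\{|M-I|+\min\Big(1,\frac{|x|}{|z|}\Big)\Big\}.$$

This follows from Taylor's theorem when $|x|\le|z|/2$, and from the boundedness of $u_M$ otherwise.

If $|B|\le K/(h_n\sqrt n)$, then $|B|/\delta\to0$ uniformly. Therefore, uniformly in such $B$ and in $|z|>\delta$,

$$E\{Uu_{M_n}(z+B^\top U)^\top\}=2BJ(z)+o_p(|B|/|z|).$$

Since $\operatorname{tr}J(z)=1/|z|$, (C8) gives (C1) with $G=\Gamma_*$. Lemmas C.1 and A.3 complete the proof. ∎
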